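# On the Exact Concentration of Kernel-Target Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Cristianini, Shawe-Taylor, Elisseeff and Kandola proved that the alignment between a normalised kernel and the labels of $m$ examples is concentrated. Their radius carries a kernel-dependent factor that can make it vacuous at any sample size. We determine the correct radius. For every kernel and distribution it equals a Gaussian quantile times an explicit statistic of the Gram matrix $K$ and the labels, up to an additive $O(\ln(m/\delta)/\|K\|_F)$. We then show that the alignment concentrates uniformly over all normalised kernels, and that the best uniform radius is $q_{\delta/2}(432m)^{-1/4}+O(\ln(m/\delta)/\sqrt m)$, where $q_\delta$ is the upper $\delta$-quantile of the normal law. The worst overestimate of the true alignment has order $m^{-1/3}$, and we find its constant as well. Finally, we bound the error of the Parzen window classifier by one minus the observed alignment, with a kernel-free remainder of order $m^{-1/2}$.

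**Keywords:** Kernels, alignment, concentration, sharp constants, Parzen windows

## 1 Introduction

Alignment scores a kernel by the cosine between its Gram matrix and the matrix of label products. Its attraction is that a kernel can be judged before any classifier is trained. A guarantee for this score should therefore not presuppose that the kernel is a good one. It should, for instance, cover narrow Gaussian kernels, whose off-diagonal values are mostly small.

The concentration theorem of Cristianini et al. [1, Theorem 3] does not cover such kernels. At confidence $1-\delta$ its radius is at least $\sqrt{8m\ln(2/\delta)}/\|K\|_F$, which does not tend to zero when $\|K\|_F$ has order $\sqrt m$. Later bounds also depend on the kernel. Cortes, Mohri and Rostamizadeh [2] treat centred alignment, with a factor that grows as the second moment of the centred kernel shrinks. The bounds of Jia and Liao [3] and of Reyhani, Hino and Vigário [4] involve ratios of spectral quantities of $K$. For a fixed kernel and distribution, asymptotic normality follows from Hoeffding's theory [5]. For unnormalised relatives of the alignment there are high-dimensional limit theorems [6] and dimension-free variance bounds [7]. To our knowledge, no earlier result gives a radius that vanishes uniformly over normalised kernels, or a finite-sample radius that is exact for each of them.

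We obtain both. The diagonal of the Gram matrix, usually regarded only as a source of bias, keeps the denominator of the alignment stable. The largest remaining fluctuations come from a cluster of about $\sqrt{3m}$ examples that carries no information about the labels.

We fix notation (Section 2), find the radius for each kernel (Section 3), compute its worst case (Section 4) and derive bounds on classification error (Section 5).

## 2 Alignment

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, with $\phi$ taking values in a separable Hilbert space. As in [1], the kernel is *normalised*: $\|\phi(x)\|=1$. The sample consists of $m\ge2$ independent, identically distributed pairs $(x_i,y_i)$ with $y_i\in\{-1,+1\}$.

**Definition 1 (Alignments)** *Put $N=y^\top Ky/m$, $F=\|K\|_F$, $n=\mathbb EN$ and $D=\sqrt{\mathbb EF^2}$. The empirical, expected and true alignments are*

$$\hat A=\frac NF,\qquad A=\frac nD,\qquad A_*=\frac{\mathbb E[y_1y_2k(x_1,x_2)]}{\sqrt{\mathbb E[k(x_1,x_2)^2]}}.$$

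The first two are exactly the quantities $\hat A(S)$ and $A(y)$ of [1, Theorem 3].

All three are determined by the unit vectors $z_i=y_i\phi(x_i)$ and their law. Every law of a unit vector $z$ can occur: take the linear kernel, a fair label $y$ independent of $z$, and $x=yz$. Write

$$\mu=\mathbb Ez,\quad \Sigma=\mathbb E\,z\otimes z,\quad \kappa=\|\Sigma\|_F,\quad Z=\sum_iz_i,\quad T=\sum_iz_i\otimes z_i,\quad V=Z-m\mu,$$

where $\|\cdot\|_F$ also denotes the Hilbert–Schmidt norm. Then

$$N=\frac{\|Z\|^2}m,\quad F=\|T\|_F,\quad n=1+(m-1)\|\mu\|^2,\quad D^2=m+m(m-1)\kappa^2,\quad A_*=\frac{\|\mu\|^2}\kappa.$$

Since $N\le F$ and $\mu\otimes\mu\preceq\Sigma$, all three alignments lie in $[0,1]$. We use the following facts without comment:

$$\sqrt m\le F,D\le m,\qquad m\kappa\le D,\qquad \|\mu\|^2\le\|\Sigma\|_{\rm op}\le\kappa\le1,\qquad \|T\|_{\rm op}\le F.$$

The letter $c$ and the symbols $O(\cdot)$ and $\lesssim$ always refer to absolute constants. Given $t\ge1$, a statement holds *typically* if it has probability at least $1-ce^{-t}$. We define $q_\delta$ by $P\{g>q_\delta\}=\delta$ for a standard normal $g$, and put $Q_\delta(X)=\inf\{r:P\{X>r\}\le\delta\}$.

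## 3 Concentration

Besides the inequalities of Hoeffding and Bernstein, we need the following published results. All underlying variables are independent.

**Theorem 2**

*(a) (Bounded differences [8].) If changing the $i$-th variable changes $f$ by at most $c_i$, then $\operatorname{Var}f\le\frac14\sum c_i^2$, and each tail of $f-\mathbb Ef$ at distance $r$ is at most $\exp(-2r^2/\sum c_i^2)$.*

*(b) (Self-bounding functions [8].) Let $f\ge0$, and let $f_i$ not depend on the $i$-th variable. Suppose $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le f$. Then $\operatorname{Var}f\le\mathbb Ef$, and with probability at least $1-2e^{-t}$,*
$$-\sqrt{2t\,\mathbb Ef}\le f-\mathbb Ef\le\sqrt{2t\,\mathbb Ef}+t/3.$$

*(c) (Talagrand, Bousquet [9].) Let $X_1,\dots,X_m$ be identically distributed centred vectors in a separable Banach space, with $\|X_i\|\le b$ and $m\mathbb Ef(X_1)^2\le v$ for every linear functional $f$ of norm one. With probability at least $1-e^{-t}$,*
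$$\Big\|\sum X_i\Big\|\le2\,\mathbb E\Big\|\sum X_i\Big\|+\sqrt{2vt}+2bt.$$

*(d) (Giné, Latała, Zinn [10]; see also [11].) Let $H$ be symmetric with $\mathbb EH(z,z_1)=0$ for every $z$. Suppose $|H|\le b$, $m^2\mathbb EH(z_1,z_2)^2\le v^2$ and $m\sup_z\mathbb EH(z,z_1)^2\le w$. Then typically*
$$\Big|\sum_{i\ne j}H(z_i,z_j)\Big|\lesssim vt+\sqrt w\,t^{3/2}+bt^2.$$

*(e) (Zaitsev [12], in coupling form.) Let $L$ be a sum of centred real variables, each bounded in absolute value by $b$. For each $t\ge1$ there is a standard normal $g$, on an enlarged probability space, such that typically $|L-g\sqrt{\operatorname{Var}L}|\lesssim bt$.*

Our first bound has numerical constants and already removes the kernel from the rate.

**Theorem 3** *For every normalised kernel, every distribution and $0<\delta<1$, with probability at least $1-\delta$,*

$$|\hat A-A|\le8\sqrt{\frac{\ln(4/\delta)}{\|K\|_F}}\le\frac{8\sqrt{\ln(4/\delta)}}{m^{1/4}}.$$

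**Proof**: Changing one example changes $\sqrt N$ by at most $2/\sqrt m$. By Theorem 2(a), $\operatorname{Var}\sqrt N\le1$, so $0\le\sqrt n-\mathbb E\sqrt N\le1$.

Let $F_i=\|T-z_i\otimes z_i\|_F\le F$. Cauchy–Schwarz gives $FF_i\ge F^2-\langle z_i,Tz_i\rangle$, hence
$$0\le F-F_i\le\langle z_i,Tz_i\rangle/F\le1.$$
The numbers $\langle z_i,Tz_i\rangle/F$ sum to $F$, so $F$ is self-bounding. Thus $\mathbb EF\le D\le\mathbb EF+\frac12$, and $0\le\sqrt D-\sqrt{\mathbb EF}\le\frac14$. The event in Theorem 2(b) implies $|\sqrt F-\sqrt{\mathbb EF}|\le\sqrt{2t}$. Therefore, with probability at least $1-4e^{-t}$,

$$|\sqrt N-\sqrt n|\le\sqrt{2t}+1,\qquad|\sqrt F-\sqrt D|\le\sqrt{2t}+\tfrac14.\tag{1}$$

Now $\sqrt F(\sqrt{\hat A}-\sqrt A)=(\sqrt N-\sqrt n)-\sqrt A(\sqrt F-\sqrt D)$. For $t=\ln(4/\delta)$ its absolute value is at most $2\sqrt{2t}+\frac54\le4\sqrt t$. Finally, $\sqrt{\hat A}+\sqrt A\le2$. □

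To find the exact radius we use the first-order term of $\hat A$ and its sample version. Put

$$p(z)=\langle z,\Sigma z\rangle,\qquad\xi(z)=2\langle\mu,z\rangle-\frac{Am}Dp(z),\qquad\sigma^2=\frac{m\operatorname{Var}\xi(z)}{D^2},$$

$$\hat\xi_i=\frac2my_i(Ky)_i-\frac{\hat A}F(K^2)_{ii},\qquad\hat\sigma^2=\frac1{F^2}\sum_i\Big(\hat\xi_i-\frac Nm\Big)^2.$$

Here $N/m$ is the average of the $\hat\xi_i$, and $\hat\sigma$ can be computed in $O(m^2)$ operations.

We have $0\le p\le\kappa$ and $\mathbb Ep=\kappa^2$, so $\mathbb Ep^2\le\kappa^3$. Similarly $(K^2)_{ii}=\langle z_i,Tz_i\rangle$ and $\sum_i\langle z_i,Tz_i\rangle^2\le F^3$. Together with $m\mathbb E\langle\mu,z\rangle^2\le D$ and $\sum_i\langle Z/m,z_i\rangle^2\le F$, these give

$$|\xi|\le3,\qquad\sigma\le3/\sqrt D,\qquad\hat\sigma\le3/\sqrt F.\tag{2}$$

The expansion below is the classical one of [5]. What matters is that its remainder is bounded by an absolute constant times $t$, whatever the kernel.

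**Lemma 4** *For every $t\ge1$, typically*

$$D(\hat A-A)=\sum_i\big(\xi(z_i)-\mathbb E\xi\big)+O(t).\tag{3}$$

*If $1\le t\le D$, then typically also $|\hat\sigma-\sigma|\lesssim\sqrt t/F$.*

**Proof**: If $t>D$, the left side of (3) is $O(t)$, and typically so is the sum, by (2) and Bernstein's inequality. Assume from now on that $t\le D$.

*First-order bounds.* Since $\mathbb E\|V\|^2\le m$, Theorem 2(a) gives, with probability at least $1-e^{-t}$,

$$\|V\|\le\sqrt m\,(1+\sqrt{2t}).\tag{4}$$

(This holds for every $t>0$.) We have the identity $D(\hat A-A)=(N-n)-\hat A(F-D)$. With (1) and $n\le D$, it shows that typically

$$F\le9D,\qquad|F-D|+|N-n|\lesssim\sqrt{Dt},\qquad|\hat A-A|\lesssim\sqrt{t/D}.\tag{5}$$

Substituting back, $D(\hat A-A)=(N-n)-A(F-D)+O(t)$.

*The numerator.* Expanding $\|m\mu+V\|^2$ and using (4) gives $N-n=2\langle\mu,V\rangle+O(t)$.

*The denominator.* Let $H(z,z')=\langle z,z'\rangle^2-p(z)-p(z')+\kappa^2$. Then

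$$F^2-D^2=2(m-1)\sum_i\big(p(z_i)-\kappa^2\big)+\sum_{i\ne j}H(z_i,z_j).$$

The function $H$ has mean zero in each argument, and $|H|\le2$. It is an orthogonal projection of $\langle z,z'\rangle^2$, so $\mathbb EH^2\le\mathbb E\langle z_1,z_2\rangle^4\le\kappa^2$. For fixed $z$,
$$\mathbb EH(z,z_1)^2\le\mathbb E\big(\langle z,z_1\rangle^2-p(z_1)\big)^2\le p(z)+\kappa^3\le2\kappa.$$
Theorem 2(d), with $v=D$ and $w=2D$, typically bounds the double sum by $O(Dt)$. Replacing $m-1$ by $m$ costs at most $2m\kappa\le2D$. Hence, by (5),

$$F-D=\frac{F^2-D^2}{2D}-\frac{(F-D)^2}{2D}=\frac mD\sum_i\big(p(z_i)-\kappa^2\big)+O(t).$$

This proves (3).

*A matrix estimate.* Let $X_i=z_i\otimes z_i-\Sigma$ and $W=\sum_iX_i$, and write $\|W\|_4=(\operatorname{tr}W^4)^{1/4}$. We have $\|X_i\|_4\le2$, $\mathbb EX_i^2=\Sigma-\Sigma^2$ and $\operatorname{tr}(X_iX_jX_iX_j)\le\operatorname{tr}(X_i^2X_j^2)$. Expanding the fourth power gives
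$$\mathbb E\operatorname{tr}W^4\le16m+3m^2\kappa^2\le19D^2.$$
A functional of norm one for $\|\cdot\|_4$ has the form $\operatorname{tr}(M\,\cdot)$, with $M$ symmetric and $\|M\|_F\le\|M\|_{4/3}=1$. It satisfies $m\mathbb E\langle z,Mz\rangle^2\le m\operatorname{tr}(\Sigma M^2)\le D$. By Theorem 2(c), typically $\|W\|_4\lesssim\sqrt{Dt}$.

*The variance estimate.* We have

$$\hat\xi_i-\xi(z_i)=\frac2m\langle V,z_i\rangle-\Big(\frac{\hat A}F-\frac AD\Big)\langle z_i,Tz_i\rangle-\frac AD\langle z_i,Wz_i\rangle.$$

As vectors in $\mathbb R^m$, the three terms have norms at most

$$\frac2m\sqrt F\,\|V\|,\qquad\Big|\hat A-\frac{AF}D\Big|\sqrt F,\qquad\frac{\sqrt{\operatorname{tr}(TW^2)}}D\le\frac{\sqrt F\,\|W\|_4}D.$$

By (4), (5) and the matrix estimate, each is typically $O(\sqrt t)$.

Let $s$ be the norm of the vector $(\xi(z_i))_i$ after its average is subtracted. Subtracting the average is a contraction, so $F\hat\sigma=s+O(\sqrt t)$. By the inequalities of Bernstein and Hoeffding, typically

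$$s^2=\sum_i(\xi(z_i)-\mathbb E\xi)^2-\frac1m\Big(\sum_i(\xi(z_i)-\mathbb E\xi)\Big)^2=D^2\sigma^2+O(D\sigma\sqrt t+t).$$

Hence $s=D\sigma+O(\sqrt t)$. Finally $\sigma|F-D|\lesssim\sqrt t$ by (2) and (5), so $F|\hat\sigma-\sigma|\lesssim\sqrt t$. □

The next theorem gives a valid radius. It also shows that, at every kernel and distribution, this radius stops being valid when it is reduced by twice its remainder term.

**Theorem 5** *There is an absolute constant $c$ such that for every normalised kernel, every distribution, $m\ge2$ and $0<\delta\le\frac12$, with $\ell=\ln(m/\delta)$,*

$$P\Big\{|\hat A-A|>q_{\delta/2}\,\hat\sigma+\frac{c\,\ell}{\|K\|_F}\Big\}\ \le\ \delta\ \le\ P\Big\{|\hat A-A|>q_{\delta/2}\,\hat\sigma-\frac{c\,\ell}{\|K\|_F}\Big\}.\tag{6}$$

*Moreover,*

$$Q_\delta(|\hat A-A|)=q_{\delta/2}\,\sigma+O(\ell/D),\qquad Q_\delta(\hat A-A)=q_\delta\,\sigma+O(\ell/D).\tag{7}$$

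**Proof**: Let $t$ be a large constant multiple of $\ell$. By Lemma 4 and Theorem 2(e), there are a standard normal $g$ and an event $\mathcal E$ of probability at least $1-\delta/(2m)$ on which (1) and the conclusions of Lemma 4 hold, and
$$\hat A-A=\sigma g+O(\ell/D).$$

Put $q=q_{\delta/2}\le\sqrt{2\ell}$, and define $q^\pm$ by $P\{|g|>q^\pm\}=\delta(1\mp1/m)$. The normal hazard rate is bounded below on $[q_{3/4},\infty)$, so $\sigma|q^\pm-q|\lesssim1/m\le1/D$. Consequently:

- The event $\mathcal E\cap\{|g|\le q^+\}$ has probability greater than $1-\delta$, and on it $|\hat A-A|\le q\sigma+O(\ell/D)$.
- The event $\mathcal E\cap\{|g|>q^-\}$ has probability greater than $\delta$, and on it $|\hat A-A|\ge q\sigma-O(\ell/D)$.

This proves the first part of (7). The same argument with $g$ in place of $|g|$ proves the second.

If $t\le D$, then on $\mathcal E$ we have $\ell/D\le9\ell/F$ and $q|\hat\sigma-\sigma|\lesssim\ell/F$, so the same two events give (6). If $t>D$, then (1) gives $F\le9t$ on $\mathcal E$. By (2), $c\ell/F>1+q\hat\sigma$ on $\mathcal E$ for large enough $c$, and (6) follows again. □

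**Remark.** Integrating the tail in (3) gives $\mathbb E\hat A=A+O(1/D)$ and $\sqrt{\operatorname{Var}\hat A}=\sigma+O(1/D)$. Thus (7) also holds with $\mathbb E\hat A$ as the centre.

## 4 Optimality

We now compute the best radii that do not refer to the kernel. Let

$$\epsilon(m,\delta)=\sup Q_\delta(|\hat A-A|),\qquad\epsilon_+(m,\delta)=\sup Q_\delta(\hat A-A_*),$$

where the suprema run over all normalised kernels and all distributions. The first is the least radius that works in the theorem of [1] for every problem. The second is the least amount that must be subtracted from $\hat A$ to get a lower confidence bound on the true alignment for every problem.

The constants come from an inequality for positive operators. Let $B=\Sigma-\mu\otimes\mu\succeq0$ and $\tau=\operatorname{tr}(B\Sigma^2)/\kappa^3$.

**Lemma 6** *For every distribution, $A_*^2\tau\le\frac25\big(\frac35\big)^{3/2}$ and $A_*\tau^{2/3}\le\frac2{3\sqrt3}$.*

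**Proof**: We may assume $\mu\ne0$. Write $\Sigma/\kappa=\alpha\,u\otimes u+G$, where $\alpha=A_*$, $u=\mu/\|\mu\|$ and $G=B/\kappa$. Put $\beta=\|G\|_F$, $s=\langle u,Gu\rangle$ and $\gamma=\sqrt{1-\alpha^2}$. Taking squared norms gives $2\alpha s=\gamma^2-\beta^2$, so $\beta\le\gamma$. Since $G^2\preceq\beta G$,

$$\tau=\operatorname{tr}G^3+2\alpha\langle u,G^2u\rangle+\alpha^2s\le\beta^3+(2\beta+\alpha)\alpha s=\beta\gamma^2+\frac\alpha2(\gamma^2-\beta^2).$$

If $\alpha^2\le\frac12$, the right side increases on $0\le\beta\le\gamma$, so $\tau\le\gamma^3$. The functions $\alpha^2\gamma^3$ and $\alpha\gamma^2$ are largest at $\alpha^2=\frac25$ and $\alpha^2=\frac13$ respectively, where they take the stated values.

If $\alpha^2\ge\frac12$, maximising over all real $\beta$ gives $\tau\le\gamma^2/(2\alpha)$. Hence $\alpha^2\tau\le\alpha(1-\alpha^2)/2$ and $\alpha^3\tau^2\le\alpha(1-\alpha^2)^2/4$. Both bounds decrease on this range, and at $\alpha^2=\frac12$ they agree with those of the first case. □

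**Theorem 7** *Uniformly over $m\ge2$ and $0<\delta\le\frac12$,*

$$\epsilon(m,\delta)=\frac{q_{\delta/2}}{(432\,m)^{1/4}}+O\Big(\frac{\ln(m/\delta)}{\sqrt m}\Big),\qquad\epsilon_+(m,\delta)=\frac{(q_\delta/2)^{4/3}}{\sqrt3\;m^{1/3}}+O\Big(\frac{\ln(m/\delta)}{\sqrt m}\Big).$$

**Proof**: Let $\rho=m/D^2$ be the share of $D^2$ due to the diagonal, and let $\nu=\sqrt{\operatorname{Var}p/\kappa^3}\le1$. We have $m\kappa/D=\sqrt{1-\rho}+O(1/m)$, and therefore
$$A=A_*\sqrt{1-\rho}+O(m^{-1/2}).$$
The term $2\langle\mu,z\rangle$ of $\xi$ changes $\sigma$ by at most $2\sqrt m\,\kappa/D\le2/\sqrt m$. The other term alone gives $A\nu(m\kappa/D)^{3/2}D^{-1/2}$. Since $D^{-1/2}=(\rho/m)^{1/4}$,

$$\sigma=A_*\nu\,(1-\rho)^{5/4}(\rho/m)^{1/4}+O(m^{-1/2}).\tag{8}$$

By (7) it follows that

$$Q_\delta(\hat A-A_*)=A_*\Big[q_\delta\,\nu\,(1-\rho)^{5/4}(\rho/m)^{1/4}+\sqrt{1-\rho}-1\Big]+O(\ell/\sqrt m).\tag{9}$$

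*Upper bounds.* Write $p(z)=\langle z,\Sigma(z-\mu)\rangle+\langle z,\Sigma\mu\rangle$. The first term has second moment at most $\mathbb E\|\Sigma(z-\mu)\|^2=\tau\kappa^3$. The second has second moment $\langle\mu,\Sigma^3\mu\rangle\le\kappa^4$. Thus $\nu\le\sqrt\tau+\sqrt\kappa$. As $\sqrt{\kappa/D}\le m^{-1/2}$, we may replace $\nu$ by $\sqrt\tau$ when bounding (8) and (9) from above.

Lemma 6 gives $A_*^4\tau^2\le108/5^5$, while $\rho(1-\rho)^5\le5^5/6^6$. The product of these bounds is $1/432$. Hence $\sigma\le(432m)^{-1/4}+O(m^{-1/2})$, and (7) gives the upper bound on $\epsilon$.

For $\epsilon_+$, use $\sqrt{1-\rho}-1\le-\rho/2$ and $\max_{\rho\ge0}(b\rho^{1/4}-\rho/2)=\frac32(b/2)^{4/3}$. They bound (9) by
$$\tfrac32A_*\tau^{2/3}(q_\delta/2)^{4/3}m^{-1/3}+O(\ell/\sqrt m),$$
and Lemma 6 gives the claim.

*Lower bounds.* Fix $\alpha>0$ with $\alpha^2\in\{\frac25,\frac13\}$, and let $\gamma=\sqrt{1-\alpha^2}$. Take $0<\eta\le1$, an integer $d\ge\eta^{-3}$ and orthonormal vectors $e_0,\dots,e_{d+1}$. With a fair sign, and with $j$ uniform on $\{2,\dots,d+1\}$, let

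$$z=\begin{cases}\pm e_1&\text{with probability }\gamma\eta,\\ \sqrt{\alpha\eta}\,e_0\pm\sqrt{1-\alpha\eta}\,e_j&\text{otherwise.}\end{cases}$$

Then $\mu=(1-\gamma\eta)\sqrt{\alpha\eta}\,e_0$. The operator $\Sigma$ is diagonal, with entries $(1-\gamma\eta)\alpha\eta$ and $\gamma\eta$ followed by $d$ equal entries of size at most $1/d$. The variable $p(z)$ equals $\gamma\eta$ in the first case, and a constant of size $O(\eta^2)$ in the second. Therefore $\kappa\ge\gamma\eta$ and

$$\kappa=\eta(1+O(\eta)),\qquad A_*=\alpha+O(\eta),\qquad\nu=\gamma^{3/2}+O(\eta),\qquad\rho=\frac1{1+(m-1)\kappa^2}.$$

For $\epsilon$ we may assume $m\ge5$, since otherwise the remainder absorbs the main term. Take $\alpha^2=\frac25$ and $\eta=\sqrt{5/m}$. Then $\rho=\frac16+O(m^{-1/2})$, and (8) gives $\sigma=(432m)^{-1/4}+O(m^{-1/2})$. Now apply (7).

For $\epsilon_+$, take $\alpha^2=\frac13$ and put $\rho_0=\gamma^2(q_\delta/2)^{4/3}m^{-1/3}$. The claimed main term is $\frac32\alpha\rho_0$, and $\rho_0^{3/2}\lesssim\ell/\sqrt m$. A constant $z$ shows that $\epsilon_+\ge0$, which suffices if $\rho_0\le m^{-1/2}$ or $\rho_0\ge1$.

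Otherwise let $\eta=(m\rho_0)^{-1/2}$, so that $\rho=\rho_0(1+O(\eta+\rho_0))$. Since $q_\delta\gamma^{3/2}(\rho_0/m)^{1/4}=2\rho_0$, the main term of (9) equals $\frac32\alpha\rho_0+O(\rho_0\eta+\rho_0^2)$. Finally, $\rho_0\eta\le m^{-1/2}$ and $\rho_0^2\le\rho_0^{3/2}\lesssim\ell/\sqrt m$. □

Both main terms dominate their remainders when $m\to\infty$, $\delta\le\frac14$ and $\ln(1/\delta)=o(\sqrt m)$. The second statement has to be one-sided. If $\eta\to0$ with $m$ fixed in the example, then $A_*\to\alpha$ while $\hat A\to m^{-1/2}$ in probability.

**Remark.** The centred alignment of [2] has no vanishing kernel-free radius, even for normalised kernels. Take fair labels and $\phi(x)=\sqrt{1-\eta^2}\,e_2+\eta ye_0$, except that independently, with probability $1/m$, we set $\phi(x)=e_1$. Let $m$ be large and $\eta\to0$. On samples with roughly balanced labels, the centred alignment is $1$ if there is no exceptional point and $O(1/m)$ if there is exactly one. Each case has probability close to $1/e$.

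## 5 Generalization

Theorem 4 of [1] bounds the error of the expected Parzen window $h(x)=\operatorname{sign}\langle\mu,\phi(x)\rangle$ by $1-\hat A+1/F$ plus the concentration radius. Cortes et al. [2] pointed out that its proof is erroneous, and proved a version for centred alignment in which the alignment is divided by a kernel-dependent factor. For the alignment of [1], positive definiteness makes such a factor unnecessary. The remainder can even be made smaller in order than the radii of Theorem 7. We also treat the classifier computed from the sample, $\hat h(x)=\operatorname{sign}\sum_iy_ik(x_i,x)$. A zero output counts as an error.

**Theorem 8** *For every normalised kernel and distribution, $\operatorname{err}(h)\le1-A_*$. For $0<\delta<1$ and $t=\ln(2/\delta)$, each of the following holds with probability at least $1-\delta$:*

$$\operatorname{err}(h)\le1-\hat A+\sqrt{\frac t{2m}}+\frac{(1+\sqrt{2t})^2}{\|K\|_F},\qquad\operatorname{err}(\hat h)\le1-\hat A+c\Big(\sqrt{\frac tm}+\frac t{\|K\|_F}\Big).$$

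*In particular, both remainders are $O(t/\sqrt m)$.*

**Proof**: Let $\pi=P\{\langle\mu,z\rangle>0\}=1-\operatorname{err}(h)$. By Cauchy–Schwarz,
$$\|\mu\|^4=(\mathbb E\langle\mu,z\rangle)^2\le\pi\langle\mu,\Sigma\mu\rangle\le\pi\kappa\|\mu\|^2,$$
so $A_*\le\pi$.

Let $u=\mu/\|\mu\|$, with $u=0$ if $\mu=0$, and let $\hat\pi$ be the fraction of examples with $\langle u,z_i\rangle>0$. The same argument on the sample gives $\langle u,Z\rangle_+^2\le m\hat\pi F$. The number $\|Z\|^2-\langle u,Z\rangle_+^2$ is the squared distance from $Z$ to the ray $\mathbb R_+u$. That ray contains $m\mu$, so $\hat A\le\hat\pi+\|V\|^2/(mF)$. Hoeffding's inequality for $\hat\pi$, together with (4), gives the bound for $h$.

For $\hat h$ it suffices to show that the bound holds typically for each $t\ge1$. If $t>D$, then typically $F\le9t$ by (1), and the bound is trivial. Let $t\le D$. Define $\psi(s)=2s-s|s|$ on $[-1,1]$ and $\psi(s)=\operatorname{sign}s$ elsewhere. Then $2s-s^2\le\psi(s)\le\mathbf 1\{s>0\}$, $|\psi|\le1$, $|\psi'|\le2$, and $\psi'$ is 2-Lipschitz.

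Put $w=m\mu/D$ and $\zeta=\mathbb E[\psi'(\langle w,z\rangle)z]$, so that $\|\zeta\|\le2\sqrt\kappa$. Since $Z/D=w+V/D$, Taylor's formula gives

$$1-\operatorname{err}(\hat h)\ge\mathbb E\psi(\langle w,z\rangle)+\frac{\langle\zeta,V\rangle}D-\frac{\kappa\|V\|^2}{D^2}.$$

The sum $\langle\zeta,V\rangle$ has terms bounded by $4$ and variance at most $4m\kappa^2\le4D^2/m$. By Bernstein's inequality and (4), the last two terms are typically $O(\sqrt{t/m}+t/D)$. By Hoeffding's inequality, the first term is typically within $O(\sqrt{t/m})$ of

$$\frac1m\sum_i\psi(\langle w,z_i\rangle)\ge\frac{2\langle w,Z\rangle-F\|w\|^2}m=\hat A-\frac{\|Z-Fw\|^2}{mF}.$$

Finally, (4) and (5) give $\|Z-Fw\|\le\|V\|+m\|\mu\|\,|1-F/D|\lesssim\sqrt{mt}$ and $t/D\le9t/F$. □

## 6 Conclusions

Under the hypotheses of [1] alone, the concentration radius of the alignment is $q_{\delta/2}\hat\sigma$, up to $O(\ln(m/\delta)/\|K\|_F)$ in either direction. At fixed confidence and in the worst case over kernels, the alignment fluctuates on the scale $m^{-1/4}$ and overstates the true alignment on the scale $m^{-1/3}$, with the exact constants of Theorem 7. It overstates the accuracy of the Parzen window by only $O(m^{-1/2})$.

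We have not evaluated the absolute constants in the remainder terms. Where numerical constants are needed, Theorem 3 and the bound for $h$ in Theorem 8 provide them.
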